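# Convergence of Learning Classifier Systems Value Iteration by Nested Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the theorem of Drugowitsch and Barry [5] that Value Iteration in Learning Classifier Systems (LCS) with averaging classifiers converges if the accuracy-based mixing operator is increasing. After fixing the framework, we follow two opposite corners of a large cube under the iteration. They span nested cubes that shrink to a point, which gives existence, uniqueness and convergence at once, without a norm or a fixed point theorem. Convergence for constant mixing is a special case. Finally, a four-state example shows that the theorem becomes false if its hypothesis is dropped.

## 1 Introduction

In [5], Drugowitsch and Barry studied Value Iteration with a value function that is represented by a fixed population of averaging classifiers. They proved convergence for constant mixing weights [5, Thm. 3.7]. Their main theorem [5, Thm. 3.11] extends this to accuracy-based weights, provided that the mixing operator is increasing. These results matter because the iteration is the deterministic model of Q-Learning in accuracy-based LCS.

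Their proof shows that mixing is a non-expansion in the maximum norm, composes it with a contraction, and applies Banach's fixed point theorem. Gordon [6] had treated fixed averaging weights in this way, and the link between order and non-expansion is that of Crandall and Tartar [4]. The simplest version of the argument known to us applies Blackwell's condition [3] (see also [9, Lemma 2.2.4]) to the whole update, and then uses Banach's theorem.

We dispense with both of these steps by iterating an upper and a lower bound. This device is classical. It underlies Kantorovitch's monotone iteration [7] and MacQueen's bounds for Value Iteration [8], and Bertsekas [1] uses nested boxes to analyse asynchronous iterations. Our contribution is to observe that it suffices for the LCS theorem, because the gap between the two bounds is known exactly.

We first describe the algorithm, then prove convergence and compare the proof with the contraction argument. The only fact from analysis that the proof uses is that nested closed intervals whose lengths tend to zero have exactly one common point. The appendix, on which the proof does not depend, shows that the hypothesis is neither vacuous nor removable.

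## 2 The Algorithm

This section fixes the notation for the setting of [5].

### 2.1 The Dynamic Programming Update

Let $S=\{1,\dots,N\}$ be the set of states and $A$ the finite set of actions. Action $a$ leads from state $i$ to state $j$ with probability $p_{ij}(a)$ and reward $r_{ij}(a)$. For a value vector $V\in\mathbb R^N$, the Dynamic Programming update is

$$(TV)(i)=\max_{a\in A}\sum_{j\in S}p_{ij}(a)\bigl(r_{ij}(a)+\gamma V(j)\bigr).$$

The discount factor satisfies $0<\gamma<1$. The proofs in [5] also need $\gamma<1$, and for $\gamma=1$ a single state with reward 1 already causes divergence.

We write $e=(1,\dots,1)'$ and compare vectors componentwise. The box $[L,U]$ is the set of all $V$ with $L\le V\le U$. A map $f:\mathbb R^N\to\mathbb R^N$ is *increasing* if $V\le W$ implies $f(V)\le f(W)$. As probabilities are non-negative, $T$ is increasing.

### 2.2 Averaging Classifiers and their Mixing

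Classifier $k\in\{1,\dots,K\}$ matches a set $S_k\subseteq S$, and these sets cover $S$. Let $\pi_k$ be the state sampling distribution conditioned on $S_k$. For a target $W\in\mathbb R^N$, the prediction and the error of classifier $k$ are

$$m_k(W)=\sum_{j\in S_k}\pi_k(j)W(j),\qquad \varepsilon_k(W)=\sum_{j\in S_k}\pi_k(j)\bigl(W(j)-m_k(W)\bigr)^2 .$$

The mixing operator combines the predictions by

$$(\mathcal CW)(i)=\sum_{k=1}^K\psi_k(i,W)\,m_k(W).$$

The weights $\psi_k(i,W)$ are non-negative, sum to one over $k$, and vanish for $i\notin S_k$. We allow any such weights that *depend on $W$ only through the errors*. This includes *constant mixing*, where they do not depend on $W$ at all, and *accuracy-based mixing* with parameter $\nu>0$, where

$$\psi_k(i,W)=\frac{\varepsilon_k(W)^{-\nu}}{\sum_{q:\,i\in S_q}\varepsilon_q(W)^{-\nu}},\qquad i\in S_k .$$

If some classifiers matching $i$ have zero error, this formula is undefined, and we let those classifiers share the whole weight equally. Any other rule in terms of the errors would serve as well in Section 3.

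### 2.3 The Iteration

LCS Value Iteration approximates the result of each update by the classifiers, that is,

$$V_{t+1}=FV_t,\qquad F=\mathcal CT,$$

starting from an arbitrary $V_0\in\mathbb R^N$.

## 3 Convergence

We first record how $F$ acts on constant shifts, and then use this to enclose the iterates.

### 3.1 Constant Shifts

**Lemma 3.1.** *For all $V\in\mathbb R^N$ and $s\in\mathbb R$ we have $F(V+se)=FV+\gamma se$.*

*Proof.* Adding $se$ to $V$ adds $\gamma s$ to every component of $TV$, and hence to every prediction $m_k(TV)$. The differences between components and predictions are unchanged, and so are the errors and the weights. As the weights sum to one, every component of $FV$ changes by $\gamma s$. □

Our error is the one in [5, App. B]. It is also written with an unsquared norm in [5, Sec. 2.4], and with $T$ applied to its argument in [5, Sec. 3.6]. These versions too are unchanged by constant shifts, so the lemma and the following theorem hold for each of them.

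### 3.2 Nested Cubes

**Theorem 3.2.** *If $\mathcal C$ is increasing, then $F=\mathcal CT$ has a unique fixed point $\tilde V^*$, and LCS Value Iteration converges to it from every $V_0\in\mathbb R^N$.*

*Proof.* The map $F$ is increasing, because $\mathcal C$ and $T$ are. By Lemma 3.1, $F(\pm ce)=F(0)\pm\gamma ce$. As $\gamma<1$, we can choose $c>0$ so large that the cube $[-ce,ce]$ contains $F(-ce)$, $F(ce)$ and $V_0$. Applying $F^t$ to $-ce\le F(-ce)$ and to $F(ce)\le ce$ shows that the cubes

$$B_t=\bigl[F^t(-ce),\,F^t(ce)\bigr]=\bigl[F^t(0)-\gamma^tce,\;F^t(0)+\gamma^tce\bigr],\qquad t=0,1,\dots,$$

are nested. Their sides $2\gamma^tc$ tend to zero, so they have exactly one common point $\tilde V^*$. It is the limit of their centres $F^t(0)$, and hence does not depend on $c$ or $V_0$.

Being increasing, $F$ maps $B_t$ into $B_{t+1}$. Thus $F\tilde V^*$ also lies in every cube, so $F\tilde V^*=\tilde V^*$. Likewise $V_t\in B_t$ for all $t$, so $V_t\to\tilde V^*$. Taking any fixed point as $V_0$ shows that it equals $\tilde V^*$. □

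For accuracy-based mixing this is [5, Thm. 3.11], for every $\nu>0$. The operator only needs to be increasing for the population and parameter in use. The other convergence theorem, [5, Thm. 3.7], follows immediately:

**Corollary 3.3.** *With constant mixing, LCS Value Iteration converges from every initial vector to the unique fixed point of $F$.*

*Proof.* Each component of $\mathcal CW$ is a fixed non-negative combination of the components of $W$, so $\mathcal C$ is increasing. □

We also retain the rate that the contraction argument gives. Let $d=\max_i|V_0(i)-\tilde V^*(i)|$. Applying $F^t$ to $\tilde V^*-de\le V_0\le\tilde V^*+de$ yields

$$\tilde V^*-\gamma^tde\le V_t\le\tilde V^*+\gamma^tde .$$

### 3.3 Comparison with the Contraction Argument

The proof of the main theorem in [5] rests on five lemmas (3.2, 3.3, 3.5, 3.8 and 3.9), one of them taken from [2], and on Banach's theorem. Using Blackwell's condition avoids treating $T$ and $\mathcal C$ separately. That proof and ours start from the same two facts, namely that $F$ is increasing and satisfies Lemma 3.1. Written out in full, they continue as follows.

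| Task | Blackwell and Banach | Theorem 3.2 |
|---|---|---|
| Preparation | Introduce the maximum norm and derive a Lipschitz bound for all pairs of vectors | Choose one large cube |
| A limit exists | Bound successive steps, sum a geometric series and apply the Cauchy criterion | The cubes are nested and shrink |
| The limit is fixed | Pass to the limit by continuity of $F$ | $F(B_t)\subseteq B_{t+1}$ |
| The limit is unique | Apply the Lipschitz bound to two fixed points | The same inclusion |

The contraction argument is short when Banach's theorem is quoted, but that theorem then supplies the last three rows, which are the entire conclusion. We can do without it because Lemma 3.1 is an equality. The lowest and highest corners of a cube are sent to those of a cube exactly $\gamma$ times as wide, so no distance needs to be estimated.

## 4 Conclusion

We have derived both convergence theorems of [5] from one shift identity and one sequence of nested cubes. The argument applies to every increasing mixing operator whose weights are determined by the classifier errors.

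It was conjectured in [5, Conj. 3.10] that accuracy-based mixing is always increasing, which would have made the main theorem unconditional. Appendix A shows that the conjecture is false, and that convergence itself can fail for mean squared errors and the usual setting $\nu=1$. A convergence theorem for this algorithm therefore needs a hypothesis such as the one in Theorem 3.2.

## References

[1] Dimitri P. Bertsekas. Distributed asynchronous computation of fixed points. *Mathematical Programming*, 27:107–120, 1983.

[2] Dimitri P. Bertsekas and John N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[3] David Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36:226–235, 1965.

[4] Michael G. Crandall and Luc Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society*, 78:385–390, 1980.

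[5] Jan Drugowitsch and Alwyn M. Barry. Towards Convergence of Learning Classifier Systems Value Iteration. Technical Report CSBU-2006-03, University of Bath, 2006.

[6] Geoffrey J. Gordon. Stable function approximation in dynamic programming. In *Proceedings of the 12th International Conference on Machine Learning*, pages 261–268, 1995.

[7] Leonid Kantorovitch. The method of successive approximations for functional equations. *Acta Mathematica*, 71:63–97, 1939.

[8] James MacQueen. A modified dynamic programming method for Markovian decision problems. *Journal of Mathematical Analysis and Applications*, 14:38–43, 1966.

[9] Thomas J. Sargent and John Stachurski. *Dynamic Programming: Finite States*. arXiv:2401.10473, 2024.

[10] Bram van Leer. Towards the ultimate conservative difference scheme. II. *Journal of Computational Physics*, 14:361–370, 1974.

## A The Role of the Hypothesis

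Consider four uniformly sampled states and three classifiers with $S_k=\{k,k+1\}$. We use accuracy-based mixing with the errors of Section 2.2, so that

$$m_k(W)=\tfrac12\bigl(W(k)+W(k+1)\bigr),\qquad \varepsilon_k(W)=\tfrac14\bigl(W(k+1)-W(k)\bigr)^2 .$$

We first check that Theorem 3.2 applies in a case where the weights vary.

**Proposition A.1.** *For this population and $\nu=\frac12$, the operator $\mathcal C$ is increasing.*

*Proof.* At states 1 and 4 it is a fixed average. For $i\in\{2,3\}$, put $x=W(i-1)-W(i)$ and $y=W(i+1)-W(i)$. The two predictions are $W(i)+x/2$ and $W(i)+y/2$, with weights proportional to $1/|x|$ and $1/|y|$. Including the cases of zero error, this gives

$$(\mathcal CW)(i)=W(i)+\begin{cases}\dfrac{xy}{x+y}&\text{if }xy>0,\\[2mm] 0&\text{otherwise.}\end{cases}$$

The second term, which is half of van Leer's harmonic limiter [10], is continuous. Where $xy>0$, the derivatives of $(\mathcal CW)(i)$ with respect to $W(i-1)$, $W(i)$ and $W(i+1)$ are $y^2$, $2xy$ and $x^2$, each divided by $(x+y)^2$, and so are positive. Elsewhere the function equals $W(i)$. Along any coordinate line it is therefore continuous and made of finitely many non-decreasing pieces. □

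For $\nu=1$ the same population refutes [5, Conj. 3.10]. Raising the target from $(0,2,3,4)'$ to $(1,2,3,4)'$ lowers $(\mathcal CW)(2)$ from $\frac15\cdot1+\frac45\cdot\frac52=\frac{11}5$ to $\frac12\cdot\frac32+\frac12\cdot\frac52=2$.

To see that convergence fails as well, take a single action that leads deterministically from $i$ to $\sigma(i)$ with reward $i-\gamma\sigma(i)$, where $\sigma(1)=\sigma(3)=2$ and $\sigma(2)=\sigma(4)=3$.

**Proposition A.2.** *For this problem, with $\nu=1$ and any $\gamma\in(\frac12,1)$, LCS Value Iteration fails to converge whenever $V_0(3)-V_0(2)\ne1$. In particular, it fails to converge from $V_0=0$.*

*Proof.* Put $u_t=V_t(3)-V_t(2)-1$ and $W=TV_t$. Then $W(i)=i+\gamma\bigl(V_t(\sigma(i))-\sigma(i)\bigr)$, so the successive differences of $W$ are

$$1+\gamma u_t,\qquad 1-\gamma u_t,\qquad 1+\gamma u_t .$$

Hence $m_3(W)-m_1(W)=2$. Moreover, classifier 1 at state 2 and classifier 3 at state 3 have the same weight

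$$w=\frac{(1-\gamma u_t)^2}{(1-\gamma u_t)^2+(1+\gamma u_t)^2},$$

also when an error is zero. Classifier 2 has weight $1-w$ at both states, so $V_{t+1}(3)-V_{t+1}(2)=2w$, and

$$u_{t+1}=2w-1=-\frac{2\gamma u_t}{1+\gamma^2u_t^2}.$$

If $u_0\neq0$, the $u_t$ are non-zero and alternate in sign, so their only possible limit is zero. But $u_t\to0$ would give $|u_{t+1}|/|u_t|\to2\gamma>1$, a contradiction. □
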